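# Equilibrium in Participant-Centric Federated Learning: An Inductive Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) lets users train a common model without handing over their data. Huang et al. modeled the users' choices as the contribution-oblivious FL (COFL) game and proved that it has exactly one Nash equilibrium. Their analysis classifies the participants, singles out a critical one, and distinguishes two forms of equilibrium. We prove the theorem by one short induction, based on the observation that the keenest participant may ignore all the others whenever they are playing best responses. Existence, uniqueness and a one-pass algorithm follow together, for arbitrary data sizes and any differentiable, strictly concave benefit. As an application, we list all equilibria of the contribution-aware FL (CAFL) game.

## 1 Introduction

Federated learning spreads the work of model training over the users who own the data. In participant-centric FL, these users receive the model and no payment. Each of them therefore weighs the value of a better model against a private training cost, and each would like the others to do the work.

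Huang et al. [1] formalized this conflict as the COFL game. Their main theorem [1, Theorem 3] states that the game has a unique Nash equilibrium when no two participants have the same ratio of cost to valuation. They reach it through an explicit best response, a division of the participants into three types, and a two-case description of equilibrium around a critical participant. Standard techniques for related games instead obtain existence from a fixed point or a potential, and then argue separately for uniqueness (see Section 7).

This raises a first question: *Can a single argument give both existence and uniqueness, with no prior knowledge of the shape of the equilibrium?* Since [1] develops a parallel analysis for a game with a minimum contribution, there is also a second: *Can that game be solved by reusing the first theorem?* We answer both as follows.

- *A short proof for COFL:* We show that the participant with the smallest ratio can be eliminated, leaving a game of the same kind whose equilibria correspond exactly to the original ones. The proof needs no fixed point, potential, critical participant, best-response formula, or comparison of two equilibria. It is given in full in Appendices A.1–A.3.
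- *Equilibrium structure:* The structural results [1, Theorems 1 and 2] become consequences of the main theorem.
- *An application to CAFL:* We obtain an exact test for the existence of an equilibrium, and a single removal step that restores existence when the test fails.

Section 2 recalls the model, and Sections 3 and 4 treat the two games. Sections 5 and 6 give an algorithm and examples. Section 7 compares our proof with earlier work, and Section 8 concludes.

## 2 System Model

We use the model of [1], with participants $1,\dots,K$.

### 2.1 Participant Cost Model

Participant $k$ chooses a real batchsize $B_k\in[0,M_k]$ and a CPU speed $f_k\in[f_k^{min},f_k^{max}]\subset(0,\infty)$. The cap $M_k\ge0$ is written $B_k^{max}$ in [1]. The energy and latency cost per sample is

$$a_k(f_k)=\tfrac12\varphi_k\alpha C_kf_k^2+\gamma_kC_k/f_k,$$

where all constants are positive. This function is strictly convex, so it has a unique minimizer $f_k^*$ in the allowed interval. Put $A_k=a_k(f_k^*)$.

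### 2.2 Participant Utility Function

Write $B=\sum_kB_k$ and $B_{-k}=B-B_k$. Participant $k$ has valuation $\theta_k>0$ and utility

$$U_k=\theta_k\,g(B)-a_k(f_k)B_k. \tag{1}$$

We call the benefit $g$ *admissible* if it is continuous on $[0,\infty)$ and has a strictly decreasing derivative on $(0,\infty)$. This covers the choice $g(B)=\ln(1+\sqrt B)$ of [1], and also the general twice differentiable benefits allowed there. If $g$ is admissible, so is $g(b+\cdot)$ for every $b\ge0$.

Let $r_k=A_k/\theta_k$. As in [1], we exclude ties, and we number the participants so that

$$r_1<r_2<\dots<r_K. \tag{2}$$

## 3 Contribution-Oblivious FL Game

In this game, everyone receives the model regardless of contribution.

### 3.1 Game Formulation and Best Response in COFL

**Game 1 (COFL Game).**

- *Players:* participants $1,\dots,K$.
- *Strategies:* $(B_k,f_k)\in[0,M_k]\times[f_k^{min},f_k^{max}]$.
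- *Utilities:* $U_k$ as in (1).

All equilibria are in pure strategies. For $H\ge0$, define the best response of $k$ to an outside contribution $H$ by

$$b_k(H)=\operatorname*{arg\,max}_{0\le x\le M_k}\ \big(g(H+x)-r_kx\big).$$

The maximizer exists and is unique, since the objective is continuous and strictly concave.

**Proposition 1.** *A profile is a Nash equilibrium if and only if $B_k=b_k(B_{-k})$ for every $k$, and $f_k=f_k^*$ whenever $B_k>0$.*

Appendix A.1 contains the proof. The speed of a participant with $B_k=0$ affects no utility. We set it to $f_k^*$, as [1] does, and uniqueness is understood with this convention. Only the batchsizes remain to be determined.

### 3.2 Nash Equilibrium in COFL

We first decouple participant 1 from the others (Proposition 2), and then iterate (Theorem 1).

**Proposition 2.** *In any profile in which participants $2,\dots,K$ play best responses,*

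$$B_1=b_1(B_{-1})\iff B_1=b_1(0).$$

Appendix A.2 contains the proof. The idea is that if a less keen participant finds it worthwhile to contribute, then participant 1 wants more data with or without that help. Both conditions then say that participant 1 is at its cap.

**Theorem 1 (main theorem).** *For every admissible $g$, all caps $M_k\ge0$, and all ratios satisfying (2), the COFL game has exactly one Nash equilibrium. It is given by*

$$B_k=b_k(B_1+\dots+B_{k-1}),\qquad k=1,\dots,K. \tag{3}$$

Appendix A.3 contains the proof. Because Proposition 2 is an equivalence, eliminating a participant neither creates nor loses an equilibrium. This is why one argument gives both halves of the theorem.

Formula (3) is also an algorithm: the participants enter in order, and each responds once to those already present.

### 3.3 Free-Riding Phenomenon

For the remaining results we take $g(B)=\ln(1+\sqrt B)$. The solution of $g'(\beta_k)=r_k$ is

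$$\beta_k=\Big(\sqrt{\tfrac14+\tfrac1{2r_k}}-\tfrac12\Big)^2,$$

so (2) is exactly the assumption $\beta_1>\dots>\beta_K$ of [1]. Put $\beta_{K+1}=-\infty$, $S_k=M_1+\dots+M_k$, and $[x]_p^q=\min\{\max\{x,p\},q\}$.

Following [1], participant $k$ has type 1, 2 or 3 according as $\beta_k-B_{-k}$ lies above, in or below $[0,M_k]$.

**Theorem 2.**

*(a) The equilibrium is $B_k=[\beta_k-S_{k-1}]_0^{M_k}$.*

*(b) At equilibrium, $k$ has type 1, 2 or 3 according as $\beta_k>B$, $\beta_k=B$ or $\beta_k<B$. In particular, the types are ordered and at most one participant has type 2.*

*(c) A profile is the equilibrium if and only if, for some $c$, all participants before $c$ are at their caps, all those after $c$ contribute zero, and either $B=\beta_c$, or $B_c=M_c$ and $\beta_{c+1}<B<\beta_c$.*

Appendix A.4 contains the proof. Parts (b) and (c) recover [1, Theorems 1 and 2]. By (a), a participant with $M_k>0$ free-rides exactly when the keener participants own at least $\beta_k$ samples between them.

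The exclusion of ties cannot be dropped, as also noted in [2]. Two participants with a common value $\beta$ and caps at least $\beta$ can divide the total $\beta$ in any way.

## 4 Contribution-Aware FL Game

We now apply Theorem 1 to the threshold mechanism of [1].

### 4.1 Game Formulation and Best Response in CAFL

Fix a threshold $t$ with $0<t\le\min_kM_k$. Speeds are set to $f_k^*$ as before.

**Game 2 (CAFL Game).**

- *Players:* participants $1,\dots,K$.
- *Strategies:* $B_k\in\{0\}\cup[t,M_k]$.
- *Utilities:* (1) if $B_k\ge t$, and zero if $B_k=0$.

As in [1], a participant who is indifferent about joining does join. Define

$$\Phi_k=(e^{r_kt}-1)^2-t,\qquad \Phi_0=-\infty,\qquad\Phi_{K+1}=+\infty.$$

These numbers are strictly increasing in $k$.

**Proposition 3** ([1, Proposition 2]). *Participant $k$ is willing to join if and only if $B_{-k}\ge\Phi_k$.*

We reprove this in Appendix B.1.

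### 4.2 Equivalent Form of Nash Equilibrium

Suppose that the members of a set $P$ must contribute at least $t$ and the others must stay out. The excesses $B_k-t$ then form a COFL game with caps $M_k-t$ and benefit $g(|P|t+\cdot)$. By Theorem 1, this determines a unique profile $\mathbf B^P$.

For $P=\{1,\dots,n\}$, call this profile $\mathbf B^{(n)}$ and its total $T_n$, with $T_0=0$.

**Theorem 3.** *For $k\le n$,*

$$B_k^{(n)}=[\beta_k-S_{k-1}-(n-k)t]_t^{M_k}. \tag{4}$$

*The equilibria of the CAFL game are exactly the profiles $\mathbf B^{(n)}$, $0\le n\le K$, for which*

$$\Phi_n+t\le T_n<\Phi_{n+1}. \tag{5}$$

Appendix B.2 contains the proof. The two inequalities say that the last member wants to stay and that the first outsider does not want to enter.

## 5 Algorithm Design

When no $n$ satisfies (5), Huang et al. restore existence by removing participants one at a time. Theorem 3 lets us make all removals at once.

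**Algorithm 1 (CAFL equilibrium).**

1. Compute $T_0,\dots,T_K$ from (4).
2. If some $n$ satisfies (5), return $\mathbf B^{(n)}$ for the largest such $n$.
3. Otherwise, let $m$ be the largest index with $T_m\ge\Phi_m+t$. Remove the set $R=\{j>m:\Phi_j\le T_m\}$ and return $\mathbf B^{(m)}$.

To compare with [1], let $F_i$ be the largest total of a profile in which $1,\dots,i$ are at their caps, while each $j>i$ contributes $t$ if $B_{-j}\ge\Phi_j$ and zero otherwise. Such a profile exists: admit willing outsiders one at a time, and note that no admission makes a member unwilling.

**Theorem 4.** *Algorithm 1 returns an equilibrium of the CAFL game among the remaining participants. If it removes anyone, then there is a least index $i^*$ with $F_{i^*}>\beta_{i^*}$, and $|R|\le K-i^*$.*

Appendix B.3 contains the proof. The bound matches that of [1, Theorem 7], which concerns a different algorithm. We do not claim that the two remove the same participants. Given the $\beta_k$ and $\Phi_k$, ours takes $O(K^2)$ arithmetic operations and needs no search tolerance.

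## 6 Numerical Examples

*COFL:* Let $(\beta_k)=(100,70,50)$ and $(M_k)=(30,25,40)$. Formula (3) gives $(30,25,0)$, whose total lies strictly between $\beta_3$ and $\beta_2$. Raising $M_2$ to $50$ gives $(30,40,0)$, whose total equals $\beta_2$. The same recursion thus produces both forms of equilibrium.

*CAFL:* The example in [1, Table 1] has $t=20$, caps $100$, $(\beta_k)\approx(45,2.97)$ and $(\Phi_k)\approx(-19.95,34.97)$. Here $T_0=0$ and $T_1=T_2\approx45$. The right inequality in (5) fails for $n=0,1$, and the left one fails for $n=2$. This confirms that no equilibrium exists.

## 7 Related Work

**Contribution games in FL:** The two games and the existence and uniqueness theorem are due to Huang et al. [1]. Earlier, Zhang, Ma and Chen [2, Theorems 1 and 2] treated a closely related game with equal caps. They split existence into two cases, according to whether a critical client exists, and establish uniqueness separately. Both papers defer their proofs to supplements that we have not consulted, so our comparison is with the arguments laid out in their main texts.

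**Public goods:** Without caps, it is classical that the keenest agent supplies its stand-alone amount and all others free-ride. See Varian [3] and, for FL, Karimireddy, Guo and Jordan [4, Theorem 3.4]. This is the closest antecedent of Proposition 2. Our step is to state it as an equivalence that remains valid with caps, when others do contribute, so that it can be iterated. The average voting game of Renault and Trannoy [5] has best responses of the same truncated form and a median formula for its outcome. We therefore claim no novelty for the shape of the COFL equilibrium.

**Proof techniques:** Bergstrom, Blume and Varian [6] use a fixed-point theorem for existence and a further argument for uniqueness. Cornes and Hartley [7] express each contribution as a function of the total. In COFL that function becomes set-valued at $B=\beta_k$.

One can also obtain existence by maximizing $g(B)-\sum_kr_kB_k$, a weighted potential in the sense of Monderer and Shapley [8]. Nguyen, Huynh and Pham [9] recently took the potential route for another FL game. For COFL, one must then still use first-order conditions to show that the total, and its division among the participants, are unique. Our proof uses one first-order inequality, needs no separate existence argument, and constructs the equilibrium as it goes.

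## 8 Conclusion

The COFL equilibrium conditions are equivalent to the triangular system (3), which has exactly one solution. The free-riding pattern and the list of CAFL equilibria follow from it. The argument relies on every participant valuing the same total $B$, so models with non-IID data would need a further idea.

## Appendix A: Proofs for COFL

### A.1 Proof of Proposition 1

The speed $f_k$ enters only $U_k$. Moreover $U_k\le\theta_k\big(g(B)-r_kB_k\big)$, with equality exactly when $B_k=0$ or $f_k=f_k^*$. So $(B_k,f_k)$ is optimal exactly when equality holds and $B_k$ maximizes the right side. ∎

### A.2 Proof of Proposition 2

If $B_{-1}=0$, the two conditions are identical.

Otherwise, some $j>1$ has $B_j>0$ and does not gain by lowering it, so $g'(B)\ge r_j>r_1$. Hence $g'>r_1$ on all of $(0,B]$. For both $H=0$ and $H=B_{-1}$ we have $H+B_1\le B$. The payoff $g(H+x)-r_1x$ therefore increases strictly up to $x=B_1$, and is larger still just beyond it. Thus, for both values of $H$, we have $B_1=b_1(H)$ exactly when $B_1=M_1$. ∎

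### A.3 Proof of Theorem 1

We use induction on $K$, for all admissible $g$ at once. The case $K=1$ is the definition of $b_1(0)$.

For $K>1$, Proposition 2 shows that a profile is an equilibrium exactly when $B_1=b_1(0)$ and participants $2,\dots,K$ play best responses. Given this $B_1$, the latter condition says that $(B_2,\dots,B_K)$ is an equilibrium of the COFL game with the admissible benefit $g(B_1+\cdot)$. By induction, that game has exactly one equilibrium, and it is given by (3). ∎

### A.4 Proof of Theorem 2

The derivative $g'(H+x)-r_k$ has the sign of $\beta_k-H-x$. Hence $b_k(H)=[\beta_k-H]_0^{M_k}$, and $k$ plays a best response exactly when

$$B_k>0\Rightarrow B\le\beta_k,\qquad B_k<M_k\Rightarrow B\ge\beta_k. \tag{6}$$

(a) By (3), $B_k=[\beta_k-\sum_{i<k}B_i]_0^{M_k}$. If all $i<k$ are at their caps, this is the stated formula. If $B_i<M_i$ for some $i<k$, then $\beta_k<\beta_i\le B_1+\dots+B_i$, and both formulas give zero.

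(b) Since $B_k$ is the truncation of $\beta_k-B_{-k}$, the difference $(\beta_k-B_{-k})-B_k=\beta_k-B$ is positive, zero or negative for types 1, 2 and 3 respectively.

(c) Every profile of the stated form satisfies (6). Conversely, at equilibrium $B\le\beta_1$, by (6) if someone contributes and trivially otherwise. Let $c$ be the last index with $\beta_c\ge B$. Then (6) gives the stated form. ∎

## Appendix B: Proofs for CAFL

### B.1 Proof of Proposition 3

The function $u_k(x)=g(B_{-k}+x)-r_kx$ is concave, and $u_k(0)\ge0$. It is therefore nonnegative somewhere on $[t,M_k]$ exactly when $u_k(t)\ge0$. This rearranges to $B_{-k}\ge\Phi_k$. ∎

### B.2 Proof of Theorem 3

The proof of Theorem 2(a) applies to the excess game, with $\beta_k-nt$ and $M_k-t$ in place of $\beta_k$ and $M_k$. Adding back $t$ gives (4).

An equilibrium with contributor set $P$ must equal $\mathbf B^P$. In turn, $\mathbf B^P$ is an equilibrium exactly when every member is willing to join and no outsider is. Let $T$ be its total. By Proposition 3, an outsider $j$ is unwilling exactly when $T<\Phi_j$.

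We claim that a member $k$ is willing exactly when $T\ge\Phi_k+t$. If $B_k=t$, this is Proposition 3. If $B_k>t$, optimality gives $T\le\beta_k$, so $u_k$ increases on $[0,B_k]$ and $u_k(t)\ge u_k(0)\ge0$. Then $k$ is willing and $T\ge B_{-k}+t\ge\Phi_k+t$, so both sides of the claim hold.

These conditions force $\Phi_k<\Phi_j$ for every member $k$ and outsider $j$. Hence $P=\{1,\dots,n\}$ for some $n$, and the conditions reduce to (5). ∎

### B.3 Proof of Theorem 4

Step 2 is correct by Theorem 3. In step 3, the index $m$ exists because $0$ qualifies. We have $T_m\ge\Phi_m+t$, and every remaining outsider $j$ has $T_m<\Phi_j$. So Theorem 3 shows that $\mathbf B^{(m)}$ is an equilibrium of the remaining game.

Suppose that $R\ne\emptyset$. Then $\Phi_{m+1}\le T_m\le S_m$, and the maximality of $m$ gives

$$T_{m+1}<\Phi_{m+1}+t\le T_m+t.$$

Participant $m+1$ contributes at least $t$ to $T_{m+1}$. Hence some $k\le m$ has $B_k^{(m+1)}<B_k^{(m)}\le M_k$, and its optimality gives $\beta_k\le T_{m+1}$. Also $F_m\ge S_m+t$, because $S_m\ge\Phi_{m+1}$. Therefore

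$$\beta_m\le\beta_k\le T_{m+1}<S_m+t\le F_m.$$

Thus $i^*$ exists and $i^*\le m$, so $|R|\le K-m\le K-i^*$. ∎
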